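# The Price of Confidence in Agnostic Learning Is a Cube Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical confidence boosting lowers the failure probability of a learner from $1/3$ to $\delta$ by multiplying its sample size by $\log(1/\delta)$. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1] showed that a leave-one-out guarantee makes this cost additive, even when uniform convergence fails. We determine the cost for general agnostic learning, where no such guarantee is given.

For every problem with a bounded loss, a factor of $\log^{1/3}(1/\delta)$ suffices, up to a constant factor in the accuracy $\varepsilon$ and a class-independent additive term $\mathrm{polylog}(1/\varepsilon\delta)/\varepsilon^2$. The exponent $1/3$ is optimal: we construct finite problems on which every learner pays this factor. In particular, confidence is not additive in agnostic learning.

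The upper bound follows from a resampling theorem for arbitrary events that are likely under all i.i.d. distributions. We also show that any statistical procedure that tolerates small perturbations in total variation can be amplified with a factor of $\log^{1/2}(1/\delta)$ and only $O(\log(1/\delta))$ calls.

## 1 Introduction

A sample complexity bound describes the cost of both accuracy and confidence. We study the second cost in the general setting of learning. A problem consists of an example space $\mathcal Z$, a set of predictors $\mathcal A$, a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$, and a hypothesis class $\mathcal H\subseteq\mathcal A$. The risk of $a\in\mathcal A$ is $\mathrm{err}_P(a)=\mathbb E_{Z\sim P}\,\ell(a,Z)$. Let $\mathsf M(\varepsilon,\delta)$ be the least sample size at which some randomized learner, for every distribution $P$, outputs $\widehat a$ satisfying
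$$\mathrm{err}_P(\widehat a)\le\inf_{h\in\mathcal H}\mathrm{err}_P(h)+\varepsilon$$
with probability at least $1-\delta$. Write $\mathsf M(\varepsilon)=\mathsf M(\varepsilon,1/3)$.

Running a learner on disjoint samples and validating its outputs [13, 14, 23] gives
$$\mathsf M(C\varepsilon,\delta)\le C\left(\mathsf M(\varepsilon)\log\frac1\delta+\frac1{\varepsilon^2}\log\frac1\delta\right).$$
For VC classes the first logarithm is unnecessary. In the realizable case, [1] removes it for every predictor with bounded leave-one-out error. Dughmi, Kalayci and York [10] extended that argument to agnostic leave-one-out guarantees.

These results suggest that confidence might always be additive. They do not imply it, because the known conversion of an agnostic learner into a leave-one-out predictor loses a factor of $1/\varepsilon$ [4].

We show that the truth lies strictly between the multiplicative and additive bounds. Our main tool (Theorem 1) concerns any event that is likely for $n$ i.i.d. draws from every distribution. With probability $1-\delta$, such an event can be reproduced from $O(n\log^{1/3}(1/\delta))$ draws by subsampling and repeating a few points. Our results for learning and other statistical tasks are as follows.

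1. **Cube-root confidence boosting.** Every learning problem satisfies (Theorem 2)
$$\mathsf M(7\varepsilon,\delta)\le C\,\mathsf M(\varepsilon)\log^{1/3}\frac1\delta+\frac{\mathrm{polylog}(1/\varepsilon\delta)}{\varepsilon^2}.$$

2. **A matching lower bound.** For some finite problems the factor $\log^{1/3}(1/\delta)$ is necessary, in a range where the second term is negligible (Theorem 3). The lower bound applies to all learners, including those designed for the problem.

3. **Square-root boosting with few calls.** For robust testers, estimators and learners, taking the repetitions from one shared sample reduces the usual factor $\log(1/\delta)$ to its square root (Theorem 4).

Section 2 states the results, Section 3 discusses related work, and Section 4 proves the resampling theorem. The remaining proofs are in the appendices.

## 2 Main results

### 2.1 Notation

Throughout, $\varepsilon\in(0,1)$, $\delta\in(0,1/3]$, and $L=\log(1/\delta)$, with natural logarithms. All sets and functions are assumed measurable. The constants $C$ and those hidden in $O(\cdot)$ are absolute.

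For a sequence $z$, its prefix of length $t$ is $z_{\le t}$. The *$c$-thinning* $z[c]$ is the multiset obtained by keeping each entry independently with probability $c$. If $Z\sim Q$, then $Q[c]$ is the law of $Z[c]$. We write $T+y$ for the multiset $T$ with one copy of $y$ added.

### 2.2 Assumptions

The main theorem concerns a set $\mathcal G\subseteq\mathcal Z^n$ of good samples. We impose one condition on it.

**Assumption 1.** Every finitely supported distribution $P'$ satisfies $(P')^n(\mathcal G)\ge0.6$.

For a learner, $\mathcal G$ will say that training on the first part of the sample gives a predictor that competes with a fixed hypothesis on the second part. Assumption 1 then expresses that the learner is distribution-free.

A *$k$-script* acts on a sequence of length $N\ge n+k$. It deletes at most $k$ specified entries, inserts at most $k$ copies of remaining entries at specified positions, and outputs the first $n$ entries. There are at most $(2N)^{3k}$ scripts. A sequence is *repairable* if the output of some $k$-script lies in $\mathcal G$.

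Repetitions are necessary. If $n>|\mathcal Z|$, the event that two entries coincide is certain, and the birthday paradox makes it likely already for $n=O(\sqrt{|\mathcal Z|})$. At this smaller size, subsampling alone needs a factor of order $\sqrt L$.

### 2.3 Main result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let*
$$K=\lceil CL^{1/3}\rceil,\qquad k=K^{45},\qquad n\ge2k,\qquad N=80Kn,$$
*and let $\mathcal G\subseteq\mathcal Z^n$ satisfy Assumption 1. For every distribution $P$, with probability at least $1-\delta$ over $S\sim P^N$, at least an $N^{-50L}$ fraction of the orderings of $S$ are repairable.*

To see where the exponent comes from, imagine that a sample is good when it contains one of certain special $j$-tuples. If $n$ draws contain one such tuple on average, then $Kn$ draws contain none with probability about $e^{-K^j}$.

For $j=1$, another distribution can simply omit the special points. For $j=2$, another distribution can avoid the special pairs, at the cost of a few repeated draws. Assumption 1 covers both distributions, so the first real obstruction is $j=3$. The proof extends this reasoning to arbitrary events, which need not be monotone or described by small tuples.

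### 2.4 Agnostic learning

**Theorem 2.** *Every learning problem satisfies*
$$\mathsf M(7\varepsilon,\delta)\le C\left(\mathsf M(\varepsilon)\log^{1/3}\frac1\delta+\frac{\log^{16}(1/\delta)\,\log(2/\varepsilon)}{\varepsilon^2}\right).$$

The new learner uses the original one as a black box and returns one of its outputs. It therefore preserves properness. The next theorem shows that no method has a better leading factor.

**Theorem 3.** *There is $c>0$ such that, for infinitely many $n$, some finite learning problem satisfies $\mathsf M(n^{-0.49})\le3n$ and*
$$\mathsf M\!\left(\tfrac1{10}n^{-0.45},\delta\right)\ge cn\log^{1/3}\frac1\delta
\qquad\text{whenever } e^{-n^{0.15}}\le\delta\le\tfrac13 .$$

Take $\varepsilon=n^{-0.45}/10$. For $L\le n^{1/200}$, the two theorems give $\mathsf M(\varepsilon,\delta)=\Theta(nL^{1/3})$ for this problem. At $L=n^{0.1}$, the additive expression $\mathsf M(\varepsilon/C)+L/\varepsilon^2$ is $O(n)$, whereas the sample complexity is $\Omega(n^{31/30})$. Additivity thus fails by a polynomial factor. Both proofs are in Appendix A.

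We have not optimized the exponent $16$. The learner in Theorem 2 makes $N^{\mathrm{poly}(L)}$ calls on a sample of size $N$, so the theorem does not assert computational efficiency. The loss in Theorem 3 is constructed for the purpose.

### 2.5 Robust procedures

A weaker assumption gives a square root, with an efficient procedure. For $u:\mathcal Z^n\to[0,1]$ and $S\in\mathcal Z^N$, let $\bar u(S)$ be the average of $u$ over ordered $n$-tuples of distinct positions in $S$.

**Theorem 4.** *Suppose that $\mathbb E_{(P')^n}u\ge2/3$ for every $P'$ within total variation distance $\varepsilon$ of $P$. If*
$$N\ge\max\{60n\sqrt L,\ 30L/\varepsilon^2\},$$
*then $\bar u(S)\ge0.6$ with probability at least $1-\delta$ over $S\sim P^N$.*

Let $u$ be the success probability of a procedure on a given sample. Among $O(L)$ random subsamples of $S$, a majority then succeed with probability at least $1-2\delta$. One can take a majority vote, take a median, or validate. Validation gives the following bound.

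**Corollary 5.** *Every learning problem satisfies $\mathsf M(5\varepsilon,\delta)\le C\big(\mathsf M(\varepsilon)\sqrt L+L/\varepsilon^2\big)$, using $O(L)$ calls to the original learner.*

Appendix B proves these statements and shows that the square root in Theorem 4 is optimal.

## 3 Related work

**Confidence boosting and leave-one-out bounds.** The closest earlier results are [1] and [10], which assume a leave-one-out guarantee. Starting only from a PAC learner, classical boosting costs a factor of $L$, while combining [4] with [10] costs about $1/\varepsilon$. Theorem 2 improves both when $L$ is small compared with $\varepsilon^{-3}$ and the class-dependent term dominates. Optimal additive bounds for binary classification appear in [12, 19]. See [24] for agnostic learning of partial concept classes.

**Non-additive confidence terms.** Terms that multiply a problem parameter by a fractional power of $L$ occur in identity testing [9] and in learning with deterministic labels [6]. Those results concern particular tasks or restricted families of distributions. Theorems 2 and 3 concern learning over all distributions.

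**Entropy and local structure.** Theorem 4 applies the pinning, or correlation rounding, argument [15, 20, 21]. Blanc and Valiant [8] used that argument to study subsampling against adaptive adversaries.

Lemma 6 produces a form of entropic independence [3]. Its extremal choice is in the spirit of the passage to a spread subfamily in [2]. Lemma 8 draws on the boosters of Friedgut and Bourgain [11] and on the expansion of global sets [16]. Describing an unlikely event by a few local constraints is also the theme of hypergraph containers [5, 22] and of [17]. Lemma 9 uses a version of Matérn thinning [18], and the lower bound uses standard secret sharing [7].

## 4 Proof of main result

Suppose that the samples with few repairable orderings have probability greater than $\delta$. We first replace this event by a regular exchangeable law (Lemma 6). Under that law, a short prefix can make some next points unlikely. We show that almost every such exclusion is explained by a single earlier point (Lemma 8). We then construct a mixture of i.i.d. distributions that avoids the resulting pairs (Lemma 9). Applying Assumption 1 to this mixture gives a contradiction.

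Put $m=40n$, so that $N=2mK$. The constant in the definition of $K$ is chosen last. In particular, $K$ is large and $L\le K^3$. Until the final proof, $\mathcal Z$ is the finite support of $P$.

Add a blank symbol $\bot$ and let $\bar P=(P+\delta_\bot)/2$. For $z\in(\mathcal Z\cup\{\bot\})^N$ and $I\subseteq[N]$, let $z^I$ be $z$ with the entries in $I$ replaced by blanks. Write $z^i=z^{\{i\}}$.

For an exchangeable law $Q$ of $Z=(Z_1,\dots,Z_N)$, let $f(T)$ be the density of $Z_{\le|T|}$ with respect to $\bar P^{|T|}$, evaluated at any ordering of the multiset $T$. Set
$$\sigma(y\mid T)=\frac{f(T+y)}{f(T)},\qquad\sigma_t(y)=\sigma(y\mid Z_{\le t}).$$
Thus $\sigma_t$ is the conditional density of the next entry, and each $\sigma_t(y)$ is a martingale in $t$. Let $\phi(s)=s\log s-s+1$ and $D_t=\mathbb E\int\phi(\sigma_t)\,d\bar P$. Convexity shows that $D_t$ is nondecreasing. The chain rule gives $\sum_{t<N}D_t=\mathrm{KL}(Q\|\bar P^N)$. Hence
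$$D_t\le\frac{\mathrm{KL}(Q\|\bar P^N)}{N-t},\qquad
\mathrm{KL}(Q[c]\,\|\,\bar P^N[c])\le c\,\mathrm{KL}(Q\|\bar P^N).\tag{1}$$

**Lemma 6 (A regular law).** *Let $V$ be a symmetric function with values in $\{0,1,\dots,\infty\}$. Suppose that $V(z^i)\le V(z)+1$ for all $z,i$, and that $\bar P^N(V=0)\ge\delta/2$. Then there is an exchangeable law $Q$ such that:*

*(a) $\mathbb E_QV\le2L$ and $\mathrm{KL}(Q\|\bar P^N)\le4L$.*

*(b) $\sigma(y\mid T)\le15$ whenever it is defined.*

*(c) For $c\in\{2/K,1/16\}$ and every family $U$ of multisets,*
$$Q\{z:\Pr(z[c]\in U)\ge8c\}\le\big(Q[c](U)/c\big)^2.$$

*Proof.* Sums over $c$ range over the two stated values. Among exchangeable laws supported on $\{V<\infty\}$, let $Q$ minimize
$$\Phi(Q)=\mathbb E_QV+\mathrm{KL}(Q\|\bar P^N)-\sum_c\frac1{4c}\mathrm{KL}(Q[c]\,\|\,\bar P^N[c]).$$
A minimizer exists by compactness. By (1), $\Phi(Q)\ge\mathbb E_QV+\frac12\mathrm{KL}(Q\|\bar P^N)$. Conditioning $\bar P^N$ on $V=0$ gives a value at most $\log(2/\delta)\le2L$. This proves (a).

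The support of $Q$ is closed under blanking. Otherwise, take $z$ in the support and $z^i$ outside it, and mix in the uniform law on the orderings of $z^i$ with weight $t$. This changes $\Phi$ by
$$\Big(1-\sum_c\frac{a_c}{4c}\Big)t\log t+O_Q(t),\qquad a_c=\Pr\big(f(z^i[c])=0\big).$$
A thinning that omits position $i$ has positive density, so $a_c\le c$. The change is therefore negative for small $t$, a contradiction.

On the support of $Q$, define
$$h(z)=\sum_c\frac1{4c}\,\mathbb E\log f(z[c]),\qquad Q^*=e^{h-V}\bar P^N/\Xi,$$
where $\Xi$ is the normalizing constant. Every exchangeable $Q'\ll Q$ satisfies
$$\Phi(Q')=\mathrm{KL}(Q'\|Q^*)-\log\Xi-\sum_c\frac1{4c}\mathrm{KL}(Q'[c]\,\|\,Q[c]).$$
Comparing $Q'=Q$ with $Q'=Q^*$ shows that $Q=Q^*$. Minimality then gives
$$\mathrm{KL}(Q'[c]\,\|\,Q[c])\le4c\,\mathrm{KL}(Q'\|Q).\tag{2}$$

Let $\Lambda$ be the maximum of $f(z)/f(z^i)$ over the support and all $i$. It is finite. Averaging gives $f(T+y)\le\Lambda f(T+\bot)$ for every $|T|<N$. Consequently $h(z)-h(z^i)\le\frac12\log\Lambda$. Since $Q=Q^*$, we obtain $\log\Lambda\le1+\frac12\log\Lambda$, or $\Lambda\le e^2$. As $\sigma(\bot\mid T)\le2$, this proves (b).

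For (c), let $A$ be the event in question and let $q=Q[c](U)$. We may assume $Q(A)>0$ and $q<c$. Take $Q'=Q(\cdot\mid A)$, so that $a=Q'[c](U)\ge8c$. Data processing and (2) give
$$8c\log\frac cq\le a\log\frac a{eq}\le4c\log\frac1{Q(A)}.\qquad\square$$

The next lemma is a variance bound on the biased cube. It is proved in Appendix C.

**Lemma 7.** *Let $J$ be finite, $u:2^J\to[0,1]$, and $\lambda=\mathbb E\,u(J[1/K])$. Suppose that*
$$a_i=\mathbb E\big[u(J[1/K]\cup\{i\})-u(J[1/K]\setminus\{i\})\big]$$
*satisfies $|a_i|\le100/K$ for every $i\in J$. For $c\in\{1/16,1/2\}$, put $F_c(W)=\mathbb E\,u(W[1/(cK)])$. Then, for an absolute constant $C_0\ge1$,*
$$\operatorname{Var}F_c(J[c])\le\lambda^2/32+C_0\lambda/K^2.$$

Fix a law $Q$ from Lemma 6. Since $\phi>1/30$ on $[0,3/4]$, inequality (1) gives
$$\int Q\big(\sigma_t(y)<3/4\big)\,d\bar P(y)\le480L/N\qquad(t\le3N/4).\tag{3}$$

Let $T_i$ be the $2/K$-thinning of $z$ with position $i$ removed. Call $z$ *strange* if, for some $i$,
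$$\Pr\big(|T_i|\le N/2,\ \sigma(z_i\mid T_i)<K^{-5}\big)>1/K.$$
A multiset $T$ with $|T|<m$ and $f(T)>0$ *excludes* $x\in\mathcal Z$ if
$$\sigma(x\mid T)<1/2\qquad\text{and}\qquad Q(Z\text{ is strange}\mid Z_{\le|T|}=T)\le0.01.$$

**Lemma 8 (Exclusions are explained by pairs).** *We have $Q(Z\text{ is strange})\le10^{-4}$. There are also sets $R_0\subseteq\mathcal Z$ and $\Gamma_x\subseteq\mathcal Z$, for $x\notin R_0$, such that*
$$nP(R_0)=O(K^{44}),\qquad n^2\!\int_{R_0^c}\!P(\Gamma_x)\,dP(x)=O(K^{21}),\qquad m\!\int_{R_0^c}\!Q(E_x)\,dP(x)=O(L/K^3).$$
*Here $E_x$ is the event that some prefix of $Z$ excludes $x$ and contains no point of $\Gamma_x$.*

*Proof.* Given $T_i$, the entry $Z_i$ has density $\sigma(\cdot\mid T_i)$. By (3), the event inside the definition of strangeness has overall probability at most $480K^{-5}L/N$. Markov's inequality and a union bound give $Q(\text{strange})\le480L/K^4\le10^{-4}$.

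Fix $x$. Let $u(T)$ be the probability that a uniformly random ordering of $T$ has a prefix excluding $x$, and put $p=p_x=\mathbb E\,u(Z[1/K])$. If $Z_{\le\tau}$ excludes $x$, the martingale property gives
$$Q\big(\sigma_t(x)<3/4\mid Z_{\le\tau}\big)\ge1/3\qquad(\tau\le t<N).\tag{4}$$
Applying this at the first exclusion gives $p_x\le3Q(\sigma_m(x)<3/4)$. Hence $\int p_x\,dP=O(L/N)$ by (3). The set $R_0=\{x:p_x>K^{-42}\}$ therefore satisfies the first estimate. From now on, $x\notin R_0$.

*Step 1: the set $\Gamma_x$.* Define
$$\Delta(y,T)=\mathbb E\big[u(T[1/2]+y)-u(T[1/2])\big],$$
$$U_y=\{T:\ |T|\le N/2,\ \sigma(y\mid T)\ge K^{-5},\ |\Delta(y,T)|>1/K\},\qquad q(y)=Q[2/K](U_y).$$
Bessel's inequality on the uniform cube shows that at most $4K^2\,\mathbb E\,u(T[1/2])$ entries $y$ of $T$ have $|\Delta(y,T-y)|>1/K$. Apply this to $T=Z[2/K]$ to get
$$4K^2p\ge\frac{2N}K\Pr\big(|\Delta(Z_1,T_1)|>1/K\big)\ge\frac{2N}{K^6}\int\Pr(T_1\in U_y)\,d\bar P(y).$$
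At each $j\le N/2$, the mass of $\mathrm{Bin}(N,2/K)$ is at most twice that of $\mathrm{Bin}(N-1,2/K)$. Thus $q(y)\le2\Pr(T_1\in U_y)$, and
$$N\int q\,d\bar P\le4K^8p.\tag{5}$$
Set $\Gamma_x=\{y:q(y)>K^{-12}\}$. Then $N\bar P(\Gamma_x)\le4K^{20}p$. This implies $\bot\notin\Gamma_x$ and proves the second estimate.

*Step 2: typical sequences.* Let $z^\circ$ be $z$ with its entries in $\Gamma_x$ removed, and let $\lambda(z)=\mathbb E\,u(z^\circ[1/K])$. Call a non-strange $z$ *typical* if:

1. at most one entry lies in $\Gamma_x$;
2. $\Pr(T_i\in U_{z_i})\le32/K$ whenever $z_i\notin\Gamma_x$;
3. $\lambda(z)\le32C_0/K^2$.

We claim that
$$Q(Z\text{ is neither strange nor typical})=O(p/K^2).\tag{6}$$

By Lemma 6(b), condition 1 fails with probability at most $(15N\bar P(\Gamma_x))^2=O(K^{40}p^2)=O(p/K^2)$.

For fixed $y$, the event $\Pr(T_i\in U_y)>32/K$ does not depend on $z_i$. It implies $\Pr(z[2/K]\in U_y)\ge16/K$. By Lemma 6(b,c) and (5), condition 2 fails with probability at most
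$$15N\int_{\Gamma_x^c}\big(Kq(y)/2\big)^2\,d\bar P(y)\le15p/K^2.$$

Suppose that $z$ is non-strange and satisfies conditions 1 and 2. Regard $u$ as a function on sets of positions of $z^\circ$. Its coefficient $a_i$ in Lemma 7 is the mean of $\Delta(z_i,T_i)$, conditional on $T_i$ avoiding $\Gamma_x$. The conditioning event has probability at least $1/2$, and $\Pr(|T_i|>N/2)\le4/K$. Therefore
$$|a_i|\le\frac1K+2\Big(\frac{32}K+\frac1K+\frac4K\Big)\le\frac{100}K,$$
so Lemma 7 applies.

If condition 3 fails, that lemma and Chebyshev's inequality give $F_{1/16}(z^\circ[1/16])\ge\lambda(z)/2\ge K^{-2}$ with probability at least $3/4$. Thus $z[1/16]$ belongs to $U=\{F_{1/16}\ge K^{-2}\}$ with probability at least $1/2$. Since $Q[1/16](U)\le K^2p$, Lemma 6(c) bounds the probability of such $z$ by $(16K^2p)^2$. This proves (6).

For typical $z$, Lemma 7 also gives
$$\mathbb E\,F_{1/2}(z^\circ[1/2])^2=O\big(\lambda(z)/K^2\big).\tag{7}$$

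*Step 3: bounding $Q(E_x)$.* Write $p'=Q(E_x)$. Let $M_1\le M_2$ be the sizes of nested thinnings of $[N]$ at rates $1/K$ and $1/2$, independent of $Z$. Given the multiset of entries of $Z$, the prefix $W=Z_{\le M_2}$ is a $1/2$-thinning. The prefix $Z_{\le M_1}$ is a $2/K$-thinning of $W$ in uniformly random order.

For typical $Z$, the shorter prefix avoids $\Gamma_x$ with probability at least $1/2$. Hence
$$\mathbb E[\lambda(Z)\mathbf 1_{\rm typical}]\le2p'.$$
Let $A=\{M_2\le3N/4,\ \sigma_{M_2}(x)<3/4\}$ and $\mu_x=\Pr(A)$. The event $\{M_1\ge m,\ M_2\le3N/4\}$ has probability at least $1/2$. By (4) and the definition of exclusion,
$$\Pr(E_x,\ M_1\ge m,\ A,\ Z\text{ not strange})\ge0.15\,p'.$$
On this event, deleting the entries in $\Gamma_x$ from $Z_{\le M_1}$ leaves an excluding prefix. Using (6), (7) and Cauchy–Schwarz, we obtain
$$0.15\,p'\le O(p/K^2)+\mathbb E\big[\mathbf 1_A\mathbf 1_{\rm typical}F_{1/2}(W^\circ)\big]\le O(p/K^2)+O\big(\sqrt{\mu_xp'}/K\big).$$
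Thus $p'=O((p_x+\mu_x)/K^2)$. Both $p_x$ and $\mu_x$ integrate to $O(L/N)$, which proves the last estimate. $\square$

We next show how a mixture of i.i.d. laws can avoid a sparse set of pairs. To distinguish repeated values, give points independent uniform tags in $[0,1]$. Given a symmetric relation on $\mathcal Z$, two distinct tagged points are *neighbors* if their values are related. A point of a finite set is *isolated* if it has no neighbor in that set.

**Lemma 9 (Avoiding pairs).** *Let $\mu$ be a finite measure on $\mathcal Z$, extended by uniform tags, and let $\deg(x)$ be the $\mu$-measure of the neighbors of $x$. Suppose that, for some $w\ge1$,*
$$\int\deg\,d\mu\le w,\qquad\deg\le\frac1{800w}\quad\mu\text{-almost everywhere}.$$
*Let $T$ list, in uniformly random order, a $1/2$-thinning of the isolated points of a Poisson process with intensity $\mu$.*

*Then $T$ can be coupled with a random finitely supported distribution $P'$ and a sequence $Y_1,Y_2,\dots$ that is i.i.d. from $P'$ given $P'$. With probability at least $0.98$, some initial segment of $Y$ is obtained from $T$ by inserting at most $40000w^2$ copies of its entries.*

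*Proof.* Assume $\mu\ne0$. We use the following fact twice. If $\Pi$ is Poisson with intensity $\nu$, the indicators of $\Pi\cap A_i=\varnothing$ can be coupled with independent indicators having the same marginals, with error probability at most
$$\sum_{i\ne j}\nu(A_i\cap A_j).\tag{8}$$
To see this, when evaluating the $i$th indicator, replace $\Pi$ on $A_i\cap\bigcup_{j<i}A_j$ by a fresh copy.

Order points by degree, breaking ties by tags. Let $\mathcal N^+(x)$ and $\mathcal N^-(x)$ be the higher and lower neighbors of $x$, and put $d^-(x)=\mu(\mathcal N^-(x))$. Write $\operatorname{top}(\xi)$ for the points of $\xi$ with no higher neighbor in $\xi$.

Define a reference set $T_0$ by drawing $\xi$ with intensity $\mu$ and keeping each $x\in\operatorname{top}(\xi)$ independently with probability $e^{-d^-(x)}/2$. We compare both $T$ and the desired mixture with $T_0$.

*Comparison with $T$.* Scan $\xi$ downwards, keeping a point when it has no kept neighbor, and call the result $I$. The map $\xi\mapsto(I,\xi\setminus I)$ is a bijection onto the pairs in which $I$ contains no two neighbors and the second set lies in $\bigcup_{x\in I}\mathcal N^-(x)$. Given $I$, the discarded points therefore form a Poisson process with intensity $\mu$ on that union.

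Except with probability $\int\deg^2d\mu\le1/800$, no point of $\xi$ has two neighbors in $\xi$. In that case $I=\operatorname{top}(\xi)$, and $x\in I$ is isolated exactly when no discarded point lies in $\mathcal N^-(x)$. The expected error (8) for these sets is at most $\int\deg^2d\mu$. Hence the underlying set of $T$ is within total variation distance $3/800$ of $T_0$.

*Construction of the mixture.* Put $\eta=1/(200w)$ and
$$\pi(x)=\frac{\deg(x)+\gamma}\eta,\qquad\gamma=\min\Big\{\frac1{800w},\frac1{\|\mu\|}\Big\},$$
where $\|\mu\|$ is the total mass. Then $0<\pi\le1/2$, and $\pi$ is nondecreasing in our order.

Draw a Poisson process $\Pi$ with intensity $\mu/\pi$. Give each point an independent Poisson multiplicity with mean $\lambda(x)=-\log(1-\pi(x))$. The points with positive multiplicity form a Poisson process $\xi$ with intensity $\mu$. The others form an independent Poisson process with intensity $\nu=(1/\pi-1)\mu$. Monotonicity of $\pi$ gives
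$$\kappa(x):=\nu(\mathcal N^+(x))\le\deg(x)/\pi(x)\le\eta.$$

Retain each $x\in\operatorname{top}(\Pi)$ with probability $e^{\kappa(x)-d^-(x)}/2\le1$, independently of everything else. Let $P'$ give the retained points weights proportional to $\lambda(x)$. If there are none, choose $P'$ arbitrarily. List the retained points with their multiplicities in random order. Given the retained set, this is an i.i.d. sequence from $P'$ of independent Poisson length. Extend it to obtain $Y$.

The distinct points of this list are the retained points of $\operatorname{top}(\xi)$ that have no higher neighbor in $\Pi\setminus\xi$. By (8), their law differs from that of $T_0$ by at most
$$\int\deg^2d\nu\le\eta w=1/200.$$
The expected number of extra copies is at most
$$\int\frac{\lambda^2}{2\pi}\,d\mu\le\int\pi\,d\mu\le400w^2.$$
Finally, designating a random copy of each distinct point orders those points uniformly. We can therefore couple this ordered set with $T$, with error less than $0.01$. Markov's inequality for the extra copies contributes another $0.01$. $\square$

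We now combine the lemmas.

**Proof of Theorem 1.** Let $B\subseteq\mathcal Z^N$ be the symmetric set of samples for which less than an $N^{-50L}$ fraction of the orderings are repairable. Suppose that $P^N(B)>\delta$. Replacing $P$ by the empirical distribution of a sufficiently large sample, we may assume that $P$ is finitely supported.

*Step 1: choosing $Q$.* Let $g(z)$ be the probability that the non-blank entries of $z$, completed to length $N$ by fresh draws from $P$, lie in $B$. Let $V(z)$ be the least integer $j\ge0$ such that
$$g(z^I)\ge\tfrac\delta{10}N^{-j-|I|}\qquad\text{for all }I\subseteq[N],$$
with $V(z)=\infty$ if there is none. Then $V(z^i)\le V(z)+1$.

Under $\bar P^N$ we have $\mathbb E[g(Z)\mid Z^I]=g(Z^I)$. A union bound gives
$$\mathbb E\big[g(Z)\mathbf 1\{V(Z)>0\}\big]\le\tfrac\delta{10}(1+1/N)^N<\delta/2.$$
Since $\mathbb Eg>\delta$ and $g\le1$, it follows that $\bar P^N(V=0)\ge\delta/2$. Take $Q$ from Lemma 6 and the sets $R_0,\Gamma_x$ from Lemma 8.

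*Step 2: generating $Q$ from i.i.d. proposals.* At each time $t$, independently make a proposal $X_t\sim P$ with probability $1/8$, and attach a fair coin to it. For $t\le m$, accept the proposal as $Z_t$ if $\sigma_{t-1}(X_t)\ge1/2$. With respect to $\bar P$, this contributes the density
$$\tfrac14\mathbf 1\{x\ne\bot,\ \sigma_{t-1}(x)\ge1/2\}.$$
If no proposal is accepted, draw $Z_t$ from the normalized remainder of $\sigma_{t-1}$. That remainder has density at most $18$. Generate it by rejection sampling from an independent stream $H_1,H_2,\dots$ of draws from $\bar P$. After time $m$, continue according to $Q$. The resulting sequence has law $Q$.

Let $J\sim\mathrm{Poisson}(4n)$ be independent, and let $\xi$ consist of the first $J$ proposals. Thus $\xi$ is Poisson with intensity $4nP$ and is independent of $H=\{H_1,\dots,H_{1800m}\}$.

Relate $x$ and $y$ if $x\notin R_0$ and $y\in\Gamma_x$, or vice versa. Let $\mathcal N(\cdot)$ denote neighborhoods, and put $d(x)=4nP(\mathcal N(x))$ and $w=K^{22}$. Lemma 8 gives $4n\int d\,dP\le w$. For a small absolute constant $c_0\le1/800$, define
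$$R=R_0\cup\{d>c_0/w\},\qquad R^*=R\cup\mathcal N\big(H\cup(\xi\cap R)\big),\qquad\xi^*=\xi\setminus R^*.$$
Then $nP(R)=O(K^{44})$ and $\mathbb E\,nP(R^*\setminus R)=O(w)$. Given $H$ and $\xi\cap R$, the process $\xi^*$ is Poisson with intensity $\mu=4nP|_{(R^*)^c}$, which satisfies the hypotheses of Lemma 9.

Each of the following events fails with probability at most $0.01$.

1. $Q(\text{strange}\mid Z_{\le t})\le0.01$ for all $t<m$. This follows from Doob's inequality.
2. Rejection sampling uses only $H$. This follows from Markov's inequality.
3. No proposal $X_t\notin R_0$, with $t\le m$, is excluded by a prefix $Z_{\le t-1}$ avoiding $\Gamma_{X_t}$. The proposal is independent of the prefix, so Lemma 8 bounds the expected number of violations by $O(L/K^3)$.
4. The first $J$ proposals arrive by time $m$, and at least $n+k$ of them have heads. This follows from Chebyshev's inequality.
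5. No point of $\xi^*$ has a neighbor in $\xi\cap(R^*\setminus R)$. The expected number of such pairs is $O(c_0)$.
6. All but at most $k$ points of $\xi$ are isolated points of $\xi^*$. The expected number of exceptions is $O(K^{44})$.

On these events, every isolated point $x$ of $\xi^*$ is accepted. Otherwise, events 1 and 3 give an earlier entry of $Z$ in $\Gamma_x$. By event 2, this entry comes from $H$ or $\xi$. The definition of $R^*$ rules out $H\cup(\xi\cap R)$, event 5 rules out $\xi\cap(R^*\setminus R)$, and isolation rules out $\xi^*$.

*Step 3: a repairable ordering.* Let $b_t$ indicate that $Z_t$ is an accepted proposal with heads. Form $\widetilde Z$ by deleting blanks and moving the entries with $b_t=1$ to the front, preserving their order.

Let $T$ list the isolated points of $\xi^*$ with heads, in order of arrival. On the six events above, deleting at most $k$ entries of $\widetilde Z$ makes $T$ an initial segment, and $|T|\ge n$.

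Apply Lemma 9 conditionally on $H$ and $\xi\cap R$, noting that $40000w^2\le k$. Assumption 1 gives $(Y_1,\dots,Y_n)\in\mathcal G$ with probability at least $0.6$. Hence, with probability at least $0.52$, every completion of $\widetilde Z$ to length $N$ is repairable. Let $\mathcal E$ be the event that this holds and $V(Z)\le20L$. By Lemma 6(a), $\Pr(\mathcal E)\ge0.4$.

*Step 4: returning to the product law.* Consider the reference law under which $Z\sim\bar P^N$ and each non-blank entry among the first $m$ has $b_t=1$ independently with probability $1/8$.

In our construction, the conditional probability that a non-blank entry has $b_t=1$ is $\mathbf 1\{s\ge1/2\}/(8s)$, where $s=\sigma_{t-1}(Z_t)$. Bound its relative entropy from $\mathrm{Bernoulli}(1/8)$ by the $\chi^2$ divergence. Since
$$\frac s7\left(\frac{\mathbf 1\{s\ge1/2\}}s-1\right)^2\le(\sqrt s-1)^2\le\phi(s),$$
the expected cost at time $t$ is at most $D_{t-1}$. The law of $(Z,b)$ therefore has relative entropy at most $8L$ from the reference law. By data processing, $\mathcal E$ has reference probability at least
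$$\exp\big(-(8L+\log2)/0.4\big)\ge e^{-22L}.$$

Under the reference law, completing $\widetilde Z$ with fresh draws produces $S\sim P^N$, and $\Pr(S\in B\mid Z,b)=g(Z)$. It follows that
$$\Pr(S\in B,\ S\text{ is repairable})\ge e^{-22L}\cdot\tfrac\delta{10}N^{-20L}\ge N^{-50L}.$$
By symmetry, this contradicts the definition of $B$. $\square$

## A Proofs for Section 2.4: Agnostic learning

### A.1 Proof of Theorem 2

Let $\mathsf A$ be a learner with accuracy $\varepsilon$, failure probability $1/3$, and sample size $n_0=\mathsf M(\varepsilon)$. Take $K,k$ from Theorem 1 and set
$$n_1=n_0+\lceil C'k\log(k/\varepsilon)/\varepsilon^2\rceil,\qquad n=n_0+n_1,\qquad N=80Kn.$$
By choosing $C'$ large, we can make $n_1\varepsilon^2/(k\log N)$ exceed any required absolute constant.

The new learner draws $S\sim P^N$ and performs $\lceil10LN^{50L}\rceil$ trials. In each trial it chooses a random ordering of $S$ and a random seed for $\mathsf A$. For every $k$-script, it runs $\mathsf A$ on the first $n_0$ entries of the script's output. It returns the candidate with least empirical risk on $n_1$ fresh examples. The logarithm of the number of candidates is $O(k\log N)$.

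For the analysis, fix $h^*\in\mathcal H$ whose risk under $P$ is within $\varepsilon$ of the infimum. Say that $z\in\mathcal Z^n$ and a seed *pass* if
$$\frac1{n_1}\sum_{i>n_0}\Big(\ell(\mathsf A(z_{\le n_0}),z_i)-\ell(h^*,z_i)\Big)\le2\varepsilon.$$
Under any i.i.d. distribution, the guarantee of $\mathsf A$ and Hoeffding's inequality give a passing probability of at least $0.65$. The set $\mathcal G$ of sequences that pass with probability at least $0.1$ over the seed therefore satisfies Assumption 1. By Theorem 1, some script in some trial passes with probability at least $1-2\delta$.

For a fixed trial and script, all but $2k$ of the last $n_1$ entries come from positions used only once. These entries are i.i.d. and independent of the candidate. Omitting the other entries changes the displayed average by at most $4k/n_1\le\varepsilon$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every passing candidate has risk at most $\mathrm{err}_P(h^*)+4\varepsilon$.

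Validation loses at most $2\varepsilon$, except with probability $\delta$. The excess risk is thus at most $7\varepsilon$ with probability $1-4\delta$. Since $k=O(L^{15})$, the total sample size $N+n_1$ has the stated order. Rescaling $\delta$ completes the proof. $\square$

### A.2 Proof of Theorem 3

The construction hides a parameter $\theta$ so that certain triples of examples reveal it. A distribution can avoid these triples only by weakening the best hypothesis or by producing repetitions. The learner can exploit either possibility.

Let $n$ be the hundredth power of a large even integer, and set
$$\alpha=n^{-1/4},\quad d=n^{1/5},\quad r=n^{-0.38},\quad\gamma=n^{-0.39},\quad\mathcal X=[n^2],\quad\Theta=\mathbb F_2^d.$$

**Lemma 10.** *There are sets $C_\theta\subseteq\mathcal X$ of size $\alpha n^2$, and $3$-uniform hypergraphs $E_\theta$ on $C_\theta$ with at most $c_1n^3$ edges, where $c_1$ is absolute, such that:*

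*(i) If $D\subseteq\mathcal X$ and $|D|\le100n\gamma$, at most $n^2$ parameters satisfy $|D\cap C_\theta|\ge nr\alpha/100$.*

*(ii) If $W\subseteq C_\theta$ has at least $s=\alpha n/(8r)$ points, a uniformly random subset of $W$ of size $a=\alpha n/16$ contains an edge with probability at least $0.99$.*

*Proof.* Choose the sets $C_\theta$ independently and uniformly. Put $j=\lceil nr\alpha/100\rceil=\Theta(n^{0.37})$. For fixed $D$,
$$\Pr(|D\cap C_\theta|\ge j)\le(e|D|\alpha/j)^j\le e^{-j}.$$
The probability that this holds for $n^2$ parameters is at most $(2^de^{-j})^{n^2}\le e^{-n^2}$. A union bound over at most $2^{n^2}$ sets proves (i).

For (ii), it suffices to construct one hypergraph and copy it onto each $C_\theta$. Include each triple independently with probability $c_1/(\alpha n)^3$. With probability at least $5/6$, there are at most $c_1n^3$ edges.

Fix $W$ of size $s$, let $F$ be the fraction of its $a$-subsets containing no edge, and put
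$$t=\left\lfloor\binom s3\Big/\left(2000\binom a3\right)\right\rfloor=\Theta(n^{1.14}).$$
Draw $t$ independent $a$-subsets, revealing the status of their triples one subset at a time. At each step, at most a $1/2000$ fraction of the triples in $W$ have been revealed. With probability at least $0.999$, at least half of the next subset's triples are new. For large $c_1$, its conditional probability of containing no edge is at most $0.002$.

Hence $\mathbb EF^t\le0.002^t$ and $\Pr(F>0.01)\le0.2^t$. There are only $\exp(O(n^{1.13}\log n))$ choices of $W$. A union bound proves (ii) for size $s$, and averaging proves it for larger sets. $\square$

**The learning problem.** An example is $(x,v,u,y)$, where $x\in\mathcal X$, $u\in\Theta$, and $y\in\{-1,1\}$. The *share vector* $v$ has a coordinate $v_e\in\Theta$ for each triple $e\subseteq\mathcal X$ containing $x$.

A hypothesis is a pair $(\theta,\rho)$, where $\rho$ assigns a share vector to every $x\in C_\theta$ and
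$$\sum_{x\in e}\rho(x)_e=\theta\qquad(e\in E_\theta).$$
An example is *valid* for this hypothesis if $x\in C_\theta$ and $v=\rho(x)$. With $\chi_\theta(u)=(-1)^{\langle\theta,u\rangle}$, the hypothesis has gain
$$y\chi_\theta(u)+\mathbf 1\{\text{valid}\}-\alpha.$$

The remaining predictors are triples $(\theta,b,U)$, with $b\in\{0,1\}$ and $U\subseteq\mathcal X$ of size at most $2n$. They have gain
$$y\chi_\theta(u)+b\big(\mathbf 1\{x\in C_\theta\}-\alpha\big)+\mathbf 1\{x\in U\}.$$
The loss is $(3-\text{gain})/5\in[0,1]$. The predictor $(\theta,1,\varnothing)$ is pointwise at least as good as every hypothesis $(\theta,\rho)$.

**Learning with constant confidence.** Use a Poisson number of examples with mean $n$, giving up if it exceeds $2n$. Form the following candidates:

- $(\widehat\theta,\widehat b,U)$, where $(\widehat\theta,\widehat b,\varnothing)$ maximizes empirical gain among predictors of that form and $U$ is the set of observed $x$'s;
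- $(\theta',1,\varnothing)$ for every $\theta'$ obtained by summing the $e$-coordinates of three examples whose $x$'s form a triple $e$;
- $(\theta',1,\varnothing)$ for every $\theta'$ with $|D\cap C_{\theta'}|\ge nr\alpha/100$, where $D$ is the set of $x$'s observed at least twice. These are omitted if $|D|>100n\gamma$.

There are $O(n^3)$ candidates. Validation on $n$ fresh examples loses $O(\sqrt{\log n/n})\le n^{-0.49}$ with probability $1-o(1)$. It remains to show that, with probability $0.99-o(1)$, some candidate is at least as good as the best hypothesis $(\theta,\rho)$.

Let $P(x)$ be the marginal mass of $x$, and let $\pi(x)\le P(x)$ be the mass of valid examples at $x$. Put
$$G=\sum_xP(x)\min\{1,nP(x)\}.$$
With probability $1-o(1)$, empirical maximization loses $O(\sqrt{d/n})=o(\gamma)$ in gain. We distinguish four cases.

*Case 1: the valid mass is less than $\alpha/2$.* The predictor $(\theta,0,\varnothing)$ beats the hypothesis by at least $\alpha/2$. The first candidate suffices.

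*Case 2: $G\ge\gamma$.* The variable $P(U)$ has mean at least $G/2$ and variance at most $\sum_xP(x)^2e^{-nP(x)}\le1/n$. Thus $P(U)\ge\gamma/4$ with probability $1-o(1)$. Again the first candidate suffices.

*Case 3: the points with $n\pi(x)\le r$ have $\pi$-mass at least $\alpha/4$.* Each such point appears in a valid example independently, with probability at least $n\pi(x)/2$. We can generate a subset of these observed points in two stages. First put $x$ in $W$ with probability $n\pi(x)/r$, and then thin $W$ at rate $r/2$.

With probability $1-o(1)$, the two sets have sizes at least $s$ and $a$. By Lemma 10(ii), the second list of candidates contains $(\theta,1,\varnothing)$ with probability $0.99-o(1)$.

*Case 4: none of the preceding cases holds.* Since $\mathbb E|D|\le nG<n\gamma$, we have $|D|\le100n\gamma$ with probability at least $0.99$. Points with $nP(x)>1$ have mass at most $G<\alpha/8$. Hence the points of $C_\theta$ with $r<nP(x)\le1$ have mass at least $\alpha/8$.

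Each of them belongs to $D$ independently with probability at least $(nP(x))^2/6$. Thus $\mathbb E|D\cap C_\theta|\ge nr\alpha/48$. By Chebyshev's inequality, the third list contains $(\theta,1,\varnothing)$ with probability $0.99-o(1)$.

This proves $\mathsf M(n^{-0.49})\le3n$.

**The lower bound.** Choose $\theta$ uniformly, and then choose $\rho$ uniformly subject to its constraints. Extend $\rho$ outside $C_\theta$ by independent uniform share vectors. Generate examples by taking $x$ and $u$ independently uniform, setting $v=\rho(x)$, and drawing $y$ with mean $\beta\chi_\theta(u)$, where $\beta=n^{-0.45}$.

The hypothesis $(\theta,\rho)$ has expected gain $\beta$. Every predictor with a different parameter has expected gain at most $2/n$. Achieving excess risk $\beta/10$ therefore requires identifying $\theta$.

Give the learner $N=\lfloor cnL^{1/3}\rfloor$ examples, and let $\mathcal E$ be the event that their $x$'s contain no edge of $E_\theta$. Compare with a Poisson sample of mean size $2N$. Harris's inequality, which says that decreasing events of independent bits are positively correlated, gives
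$$\Pr(\mathcal E)\ge\big(1-(2N/n^2)^3\big)^{c_1n^3}-e^{-N/4}\ge\sqrt\delta-e^{-N/4}$$
for sufficiently small $c$.

On $\mathcal E$, the share vectors of the distinct observed points are independent and uniform. Indeed, different constraints involve different coordinates, and at most two coordinates of each constraint are observed. Thus on $\mathcal E$ the experiment agrees with one in which all share vectors are uniform.

In that experiment, the likelihood ratio of each $\theta$ against unbiased labels has second moment $(1+\beta^2)^N$. By Cauchy–Schwarz, any learner identifies $\theta$ with probability at most
$$2^{-d/2}(1+\beta^2)^{N/2}\le2^{-d/4},$$
since $N\beta^2\le n^{0.15}$ and $d=n^{0.2}$. In the original experiment, the failure probability is therefore at least
$$\sqrt\delta-e^{-N/4}-2^{-d/4}>\delta.$$
Some fixed choice of $\theta$ and the shares attains this bound. $\square$

## B Proofs for Section 2.5: Robust procedures

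**Proof of Theorem 4.** Suppose that $B=\{\bar u<0.6\}$ has probability greater than $\delta$, and let $Q=P^N(\cdot\mid B)$. This law is exchangeable and has relative entropy at most $L$ from $P^N$. Let $P_t$ be the conditional law of $Z_{t+1}$ given $Z_{\le t}$, and put $D_t=\mathbb E\,\mathrm{KL}(P_t\|P)$. As in (1), $D_t$ is nondecreasing and is at most $2L/N$ for $t\le N/2$.

At least $N/(4n)$ consecutive blocks of length $n$ fit in the first half of the sample. For one of them, starting after time $t$,
$$D_{t+n}-D_t\le8nL/N^2.$$
Given $Z_{\le t}$, each entry of this block has law $P_t$. The expected relative entropy of the block from $P_t^n$ is therefore
$$\sum_{i=0}^{n-1}(D_{t+i}-D_t)\le8n^2L/N^2.$$
By Pinsker's inequality, the expected total variation distance is at most $2n\sqrt L/N\le1/30$. The same inequality and Markov's inequality show that $P_t$ is farther than $\varepsilon$ from $P$ with probability at most $L/(N\varepsilon^2)\le1/30$. Hence $\mathbb E_Q\bar u\ge2/3-1/15=0.6$, a contradiction. $\square$

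**Proof of Corollary 5.** Changing the distribution by $\varepsilon$ in total variation changes excess risk by at most $2\varepsilon$. Apply Theorem 4 with $u(z)$ equal to the probability that the learner, trained on $z$, has excess risk at most $3\varepsilon$ under $P$. Run the learner on $O(L)$ random subsamples and validate on $O(L/\varepsilon^2)$ fresh examples. Validation loses at most $2\varepsilon$. Rescale $\delta$. $\square$

**Optimality in Theorem 4.** Let $P$ be uniform on $[q]\times[0,1]$, and let $u$ indicate that two distinct points have the same first coordinate. Any $P'$ within distance $1/2$ of $P$ has a non-atomic part of mass at least $1/2$. By the birthday paradox, the hypothesis of Theorem 4 holds with $n=C\sqrt q$. For $N\le q/2$, however, $\bar u(S)=0$ with probability at least $e^{-N^2/q}$. Thus $N=\Omega(n\sqrt L)$ is necessary for $L\le q/4$.

## C Proofs for Section 4: Main result

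**Proof of Lemma 7.** Assume $\lambda>0$. Let $\xi_i$ be the membership indicators of $J[1/K]$. The degree-one part of $u$ is
$$\psi=\sum_ia_i(\xi_i-1/K).$$
Put $s^2=\mathbb E\psi^2=\mathbb E[u\psi]$, and note that $s^2\le\mathbb Eu^2\le\lambda$.

In nested thinnings at rates $1/K$ and $c$, the squared correlation of the two membership indicators is $(1-c)/(c(K-1))\le16/K$. Expanding in the product Fourier basis gives
$$\operatorname{Var}F_c(J[c])\le16s^2/K+256\lambda/K^2.$$
It therefore suffices to prove $s^2\le K\lambda^2/512+1200\lambda/K$.

For $b>0$, put $t=bK/100$. Each summand of $t\psi$ has absolute value at most $b$, so $\log\mathbb Ee^{t\psi}\le t^2s^2e^b/2$. Jensen's inequality under the density $u/\lambda\le1/\lambda$ gives
$$ts^2/\lambda\le\log(1/\lambda)+t^2s^2e^b/2.$$
Consequently,
$$s^2\le\frac{200\lambda\log(1/\lambda)}{bK}\qquad\text{whenever }be^bK\lambda\le100.\tag{9}$$

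There are three ranges.

- If $\lambda\le K^{-3/2}$, take $b=\frac16\log(1/\lambda)$. Then $be^bK\lambda\le be^{-b}\le1$, and (9) gives $s^2\le1200\lambda/K$.
- If $K^{-3/2}<\lambda<512/K$, take $b=1/10$. Then (9) gives $s^2\le3000\lambda\log K/K\le K\lambda^2/512$, since $K$ is large.
- If $\lambda\ge512/K$, then $s^2\le\lambda\le K\lambda^2/512$.

This completes the proof. $\square$
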